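# Minimizing approximately convex submodular functions on polyhedral sublattices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and notations

A submodular function on the 0-1 hypercube can be minimized in polynomial time [6,11]. For continuous variables, Tardella [13] showed that a smooth, strictly convex, submodular function can be minimized on a rectangle by means of at most $n^2$ unconstrained minimizations. He argued that submodularity is distinct from convexity and should be useful together with it. He also proposed to study submodular minimization on polyhedral sublattices of $\mathbf R^n$.

Bach [2] and Axelrod, Liu and Sidford [1] later minimized Lipschitz submodular functions on a rectangle, with error $\varepsilon$, in time polynomial in $n$ and $1/\varepsilon$. Order constraints are treated in [3]. These methods discretize the variables, so their cost is exponential in the number of digits required. Stationary points can be found in quasipolynomial time by fixed point methods [14], but they need not be global minimum points. Exact minimization is left open in [5] even for quadratic functions. Convex functions can be minimized in time polynomial in $\log(1/\varepsilon)$ by the ellipsoid method, which makes no use of submodularity.

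Convexity alone, however, is a fragile assumption. The algorithms of [4,8] for approximately convex functions tolerate only errors that tend to zero as the dimension grows, and Singer and Vondrák [12] showed that this is unavoidable.

We show that submodularity removes this restriction. Call $f$ *$\kappa$-convex* if $f-\min f$ satisfies the convexity inequality up to a factor $\kappa$. Our main result is the following.

*A continuous, $\kappa$-convex, submodular function with oscillation at most 1 on a bounded polyhedral sublattice can be globally minimized with error $\varepsilon$, with high probability, using a number of function evaluations polynomial in $n$, $\kappa$ and $\log(1/\varepsilon)$.*

The algorithm is randomized and needs an upper bound on $\kappa$. Its running time in the real-number model is also polynomial. The function may have exponentially many local minima, and its level sets may be arbitrarily thin in unknown directions. Neither of the two main assumptions can be dropped. Without submodularity, exponentially many evaluations are needed already for $\kappa=2$. With submodularity, the number of evaluations must still grow at least linearly in $\kappa$. To our knowledge, no polynomial bound was previously known for any fixed $\kappa>1$.

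Section 2 contains some properties of sublattices. In section 3 we give an approximation scheme for continuous submodular functions on a polyhedral sublattice, with no convexity assumption. Its number of evaluations does not depend on the shape of the sublattice. This addresses the question of [13], and it is the tool from which we derive the main result in section 4.

We write $x\wedge y$ and $x\vee y$ for the componentwise minimum and maximum. A set closed under both operations is a sublattice. A function $f$ on a sublattice is submodular if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. Its oscillation is $\max f-\min f$. An inequality $ax_i-bx_j\le c$ with $a,b\ge0$ is called bimonotone. The polyhedral sublattices are the sets defined by finitely many bimonotone inequalities [17]. The Euclidean norm is denoted by $|\cdot|$, the 1-norm by $|\cdot|_1$, and the vector of ones by $e$.

Throughout the paper $n\ge2$, and $X\subset[0,1]^n$ is a polyhedral sublattice given by $m$ bimonotone inequalities, with volume at least $v>0$. The function $f$ is continuous and submodular on $X$, with oscillation at most 1, and it need not be defined outside $X$. We set $f^*=\min_X f$ and $d=f-f^*$.

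The assumption $v>0$ is only a normalization. An implicit equation of $X$ either fixes a variable or makes it an increasing affine function of another one, so it can be eliminated. If fewer than two variables remain, we add dummy ones. For rational data, $\log(1/v)$ is polynomial in the encoding length.

Our algorithms may evaluate $f$, perform exact real arithmetic including square roots, and draw uniform random numbers from $[0,1]$. Their probability of failure is denoted by $\delta$.

## 2. Submodular functions on polyhedral sublattices

**Definition 2.1**

Let $\kappa\ge1$. The function $f$ is $\kappa$-convex on $X$ if

$$d((1-\alpha)x+\alpha y)\le\kappa\,[(1-\alpha)d(x)+\alpha d(y)]\qquad\forall x,y\in X,\ \alpha\in[0,1].$$

This holds whenever $g\le d\le\kappa g$ for some convex function $g$, which need not be known. For instance, let $h$ be convex and submodular with a minimum at $x^*$. Let $\varphi_i$ be continuous functions with

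$$c_i(t-x_i^*)^2\le\varphi_i(t)\le\kappa c_i(t-x_i^*)^2,\qquad c_i\ge0.$$

Then $h(x)+\sum_i\varphi_i(x_i)$ is submodular and $\kappa$-convex. The functions $\varphi_i$ may oscillate arbitrarily fast, and nothing is assumed on the conditioning of $h$.

The first lemma is a quantitative form of the known fact that a sublattice is determined by its planar projections [15,17,10].

**Lemma 2.1**

Let $x\in\mathbf R^n$. Suppose that, for $i,j=1,\dots,n$, there is a point $y^{ij}\in X$ with $y^{ij}_i\ge x_i$ and $y^{ij}_j\le x_j$. Then $x\in X$ and $d(x)\le\sum_{i,j}d(y^{ij})$.

Proof

The point $\bigwedge_j y^{ij}$ is at most $x$, and its $i$-th component is $x_i$. Hence $x=\bigvee_i\bigwedge_j y^{ij}$. Since $d$ is submodular and nonnegative, both $d(y\wedge z)$ and $d(y\vee z)$ are at most $d(y)+d(z)$. The inequality follows by induction. ❑

**Proposition 2.2**

If $f$ is $\kappa$-convex, there is a convex function $g\geq 0$ on $X$ with $g\le d\le n^2\kappa^2g$.

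Proof

Let $g(x)$ be the infimum of $\sum_k\alpha_kd(x^k)$ over all representations of $x$ as a convex combination $\sum_k\alpha_kx^k$ of points of $X$. Then $g$ is convex and $0\le g\le d$.

Fix one representation, with value $S$, and a pair $(i,j)$. Minimize $\sum_k\alpha'_kd(x^k)$ over the convex weights $\alpha'$ for which $\sum_k\alpha'_kx^k$ agrees with $x$ in the components $i$ and $j$. This linear program has at most three equations. Hence it has an optimal solution with at most three positive weights, and its value is at most $S$.

Let $y^{ij}$ be the corresponding point. Two applications of definition 2.1 give $d(y^{ij})\le\kappa^2S$. By lemma 2.1, $d(x)\le n^2\kappa^2S$. ❑

For a compact convex set $C$, let $H(C)$ be the set of points that satisfy every bimonotone inequality valid for $C$. It is contained in every polyhedral sublattice containing $C$.

If $C$ is a polytope whose planar projections are known polygons, then $H(C)$ is easily described. In each coordinate plane one takes the bimonotone edge inequalities of the polygon and its four supporting inequalities parallel to the axes.

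**Proposition 2.3**

If $C\subset X$ is compact and convex, then $\max_{H(C)}d\le n^2\max_Cd$.

Proof

Let $x\in H(C)$ and $i\ne j$. Suppose that the projection of $C$ on the components $i,j$ misses the quadrant $\{y_i\ge x_i,\ y_j\le x_j\}$. Strict separation then gives a bimonotone inequality valid for $C$ and violated by $x$, a contradiction.

Hence $C$ contains points $y^{ij}$ as in lemma 2.1 for all $i\neq j$. The segment joining $y^{ij}$ and $y^{ji}$ contains a point with $i$-th component $x_i$, which we take as $y^{ii}$. Now apply lemma 2.1. ❑

We next associate a sublattice with every ellipsoid $E=\{c+\Sigma^{1/2}u:|u|\le1\}$, where $\Sigma$ is positive definite. The substitution $x_i\to(x_i-c_i)/\sqrt{\Sigma_{ii}}$ preserves lattice operations, convex combinations and bimonotone inequalities. After it, $c=0$ and $\Sigma_{ii}=1$. We call these the *normal coordinates* of $E$.

In normal coordinates let $w_{ij}=(2-2\Sigma_{ij})^{1/2}$. This is the distance between the $i$-th and $j$-th columns of $\Sigma^{1/2}$. Hence $w$ is a metric, and $0<w_{ij}\le2$ for $i\ne j$. Define

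$$\|x\|=\max\Big\{\max_i|x_i|,\ \max_{i<j}\frac{|x_i-x_j|}{w_{ij}}\Big\},\qquad q(x)=\sum_ix_i^2+\sum_{i<j}\frac{(x_i-x_j)^2}{w_{ij}^2},$$

and let $B=\{x:\|x\|\le1\}$. The quadratic form $q$ is submodular, and

$$\|x\|^2\le q(x)\le n^2\|x\|^2.\tag{1}$$

**Lemma 2.4**

(i) $B$ is a polyhedral sublattice containing $E$.

(ii) A polyhedral sublattice containing $sE$, with $s>0$, contains $(s/\sqrt2)B$.

(iii) The projection of $B$ on the components $i,j$ is the polygon

$$B_{ij}=\{(x_i,x_j):|x_i|\le1,\ |x_j|\le1,\ |x_i-x_j|\le w_{ij}\}.$$

Proof

For $a,b\ge0$, the maximum of $ax_i-bx_j$ on $E$ is $((a-b)^2+abw_{ij}^2)^{1/2}$. This gives (i). On $B$ the same function is at most $|a-b|+\min\{a,b\}w_{ij}$, which is at most $\sqrt2$ times its maximum on $E$. This gives (ii).

For (iii), extend a point of $B_{ij}$ by setting $x_k=\min\{x_i+w_{ik},\,x_j+w_{jk},\,1\}$. By the triangle inequality for $w$, the extension lies in $B$. ❑

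The next result is the key to section 3. It is related to the fact that a smooth submodular function which is affine along $e$ is convex, a basic property of the L-convex functions of [7].

**Proposition 2.5**

Let $D$ be a symmetric matrix with $D_{ij}\le0$ for $i\ne j$. Assume that $|y^TDz|\le\Gamma\|y\|\,\|z\|$ for all $y,z$. Then, for every $\lambda>0$ and every $z$,

$$z^TDz\ge-\lambda q(z)-\frac{\Gamma^2}{\lambda}|z|^2.$$

Proof

Let $z^2$ be the vector with components $z_i^2$. We use the classical identity

$$z^TDz=-\sum_{i<j}D_{ij}(z_i-z_j)^2+e^TDz^2.$$

The first term is nonnegative. We have $\|e\|=1$. Since $|z_i^2-z_j^2|\le2|z|\,|z_i-z_j|$, we also have $\|z^2\|\le2|z|\,\|z\|$. By (1), $z^TDz\ge-2\Gamma|z|\,q(z)^{1/2}$. The claim follows from the inequality between arithmetic and geometric means. ❑

The constant $\Gamma^2/\lambda$ does not depend on the widths $w_{ij}$, however small they are. We will also need the shallow-cut step of the ellipsoid method.

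**Proposition 2.6** [6, section 3.3]

Let $E$ be an ellipsoid centered at the origin and let $a\ne0$. The set

$$\Big\{x\in E:\ a^Tx\le\frac1{2n}\max_{y\in E}a^Ty\Big\}$$

is contained in an ellipsoid of volume at most $\exp(-1/(20n))\operatorname{vol}E$, which can be computed in $O(n^2)$ operations.

From now on let $r=1/(6n)$. We say that $E$ *rounds* a polyhedral sublattice $P$ if $\frac1{4n}E\subset P\subset B$ in the normal coordinates of $E$. By lemma 2.4 we then have

$$rB\subset P\subset B.\tag{2}$$

**Corollary 2.6.1**

An ellipsoid that contains $X$ and rounds it can be found in time polynomial in $n$, $m$ and $\log(1/v)$.

Proof

Start with a ball containing $[0,1]^n$. As long as some inequality of $X$ is violated on $\frac1{4n}E$, apply proposition 2.6 with its normal. Every ellipsoid obtained contains $X$. Since the volume decreases geometrically, the process stops after $O(n^2\log n+n\log(1/v))$ steps. ❑

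## 3. Minimizing a submodular function on a polyhedral sublattice

In this section $P$ is a polyhedral sublattice satisfying (2), and $f$ is any continuous submodular function on $P$ with oscillation at most 1. We fix $\eta\in(0,1)$.

If $P$ is thin, a rectangular grid of polynomial size may miss the region where $f$ is small. We will instead smooth $f$ and show that the result differs little from a convex function minus a separable quadratic. Only the quadratic part has to be discretized.

Choose a matrix $A$ with $q(Au)=|u|^2$. Let $U,U'$ be independent and uniform on $[-h,h]^n$, where $h=r/(2n)$, and let $\xi=A(U+U')$. By (1), $\|\xi\|\le r/\sqrt n$, so $\xi$ lies in the interior of $P$. Define

$$\bar f(x)=\mathbf E\,f((1-\eta)x+\eta\xi),$$

$$\Gamma=\frac{2n^5}{\eta^2r^2},\qquad\lambda=\frac{\eta}{n^2},\qquad M=\frac{\Gamma^2}{\lambda}.$$

For $x\in P$ and $t\in[-1,1]^n$ let

$$\Phi(x,t)=\bar f(x)+\lambda q(x)+M|x-t|^2,\qquad F(t)=\min_{x\in P}\Phi(x,t).$$

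Algorithm **Latsubmod**

Step 0 : Set $K=\lceil(Mn/\eta)^{1/2}\rceil$, $\tau=\eta/(5n^2K^2)$ and $T=\{-1+2k/K:k=0,\dots,K\}^n$.

Step 1 : Minimize $F$ approximately on $T$ by lemma 3.3. Whenever a value $F(t)$ is needed, estimate it with error $\tau$ by lemma 3.2, and store the point $x(t)$ provided by that lemma. Let $\hat t$ be the result.

Step 2 : Draw $\lceil2\eta^{-1}\ln(2/\delta)\rceil$ independent points $(1-\eta)x(\hat t)+\eta\xi$. Return one with the least value of $f$.

The analysis requires three lemmas.

**Lemma 3.1**

The function $\Phi(\cdot,t)$ is convex on $P$ for every $t$, and $F$ is submodular.

Proof

For each value of $\xi$, the map $x\to(1-\eta)x+\eta\xi$ sends $P$ into $P$ and commutes with $\wedge$ and $\vee$. Hence $\bar f$ is submodular on $P$.

In the variables $u=A^{-1}x$, the function $\bar f$ is obtained from a continuous function by two convolutions with the uniform density on a cube. It is therefore twice continuously differentiable. Let $U^{k+}$ and $U^{k-}$ be obtained from $U$ by replacing its $k$-th component by $h$ and $-h$. Then

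$$\frac{\partial\bar f}{\partial u_k}=\frac{1-\eta}{2\eta h}\,\mathbf E\Big[f\big((1-\eta)x+\eta A(U^{k+}+U')\big)-f\big((1-\eta)x+\eta A(U^{k-}+U')\big)\Big].\tag{3}$$

Differentiate once more in the same way, now using $U'$. Every second derivative with respect to $u$ is then seen to be at most $1/(2\eta^2h^2)$ in absolute value. The Hessian in these variables thus has operator norm at most $2n^3/(\eta^2r^2)$.

By (1), the Hessian $D$ of $\bar f$ in the variables $x$ satisfies $|y^TDz|\le\Gamma\|y\|\,\|z\|$. Its off-diagonal entries are nonpositive by submodularity. Proposition 2.5 now shows that the Hessian of $\Phi(\cdot,t)$ is positive semidefinite.

Finally, $\Phi$ is submodular in the pair $(x,t)$. Let $x$ and $x'$ attain $F(t)$ and $F(t')$. Then, as in [16],

$$F(t\wedge t')+F(t\vee t')\le\Phi(x\wedge x',t\wedge t')+\Phi(x\vee x',t\vee t')\le F(t)+F(t').$$ ❑

**Lemma 3.2**

Given $t$ and $\tau,\delta'\in(0,1)$, one can compute a number and a point $x(t)\in P$ with the following properties. With probability at least $1-\delta'$, the number is within $\tau$ of $F(t)$ and $\Phi(x(t),t)\le F(t)+\tau$. The number of evaluations of $f$ is polynomial in $n$, $1/\eta$, $1/\tau$ and $\log(1/\delta')$. The time is polynomial in these quantities and in the number of inequalities of $P$.

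Proof

We use a stochastic form of the switching subgradient method of Polyak [9]. Let $\psi(u)=\Phi(Au,t)$ on $P'=A^{-1}P$. By (1) and (2), $P'$ contains the Euclidean ball of radius $r$ about the origin and lies in the ball of radius $n$.

Since $|Au|\le|u|$, formula (3) gives an unbiased estimate of $\nabla\psi$ on $P'$ whose norm is bounded by a polynomial $G$ in $n$ and $1/\eta$. In particular, the oscillation of $\psi$ is at most $2nG$.

Fix $\theta\in(0,1)$ and a positive integer $J$. Set

$$G'=\frac{2nG}{\theta r},\qquad\gamma=\frac{n}{G'\sqrt J}.$$

Starting from $u^0=0$, let $u^{k+1}=u^k-\gamma p^k$. Here $p^k$ is the gradient estimate if $u^k\in P'$. Otherwise $p^k$ is $G'$ times the unit outer normal of an inequality of $P'$ violated by $u^k$.

Let $u^*$ minimize $\psi$ and put $u^\circ=(1-\theta)u^*$. Summing the usual identity for $|u^{k+1}-u^\circ|^2$ gives

$$\sum_{k<J}(p^k)^T(u^k-u^\circ)\le nG'\sqrt J.$$

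Let $Y$ be the least value of $\psi(u^k)-\psi(u^*)$ over the feasible iterates with $k<J$. There are two kinds of terms in the sum.

- If $u^k\notin P'$, the term is at least $G'\theta r=2nG\ge Y$, because the ball of radius $\theta r$ about $u^\circ$ lies in $P'$.
- If $u^k\in P'$, the conditional expectation of the term is at least $\psi(u^k)-\psi(u^\circ)\ge Y-\theta nG$, by lemma 3.1.

Hence $\mathbf EY\le\theta nG+nG'/\sqrt J$. This is at most $\tau/8$ for polynomially bounded $1/\theta$ and $J$. By Markov's inequality, $Y\le\tau/4$ then holds with probability at least $1/2$.

Repeat the procedure $\lceil\log_2(2/\delta')\rceil$ times. Estimate $\psi$ with error $\tau/4$ at all feasible iterates by averaging samples. By Hoeffding's inequality, polynomially many samples make all these estimates correct with probability at least $1-\delta'/2$. Return the least estimate and the corresponding point. ❑

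**Lemma 3.3**

Let $F$ be submodular on $\{0,\dots,K\}^n$. Suppose that a procedure estimates any value of $F$ with error at most $\tau$, with probability at least $1-\delta'$. Then a point $k$ with $F(k)\le\min F+4\tau n^2K^2$ can be found in time polynomial in $nK$, including the number $N$ of calls. The probability of failure is at most $N\delta'$.

Proof

Let $\tilde F$ be any function within $\tau$ of $F$. Its mixed second differences over unit squares are at most $4\tau$. Hence

$$\tilde F(k)-4\tau\sum_{i<j}k_ik_j$$

is submodular. The grid is isomorphic to a ring family on $nK$ elements, so this function can be minimized in strongly polynomial time [11]. The subtracted term lies between $0$ and $2\tau n^2K^2$. Thus the minimizer satisfies the stated inequality.

Run this algorithm on the estimates, computing each one at most once, and stop it if it exceeds its time bound. With probability at least $1-N\delta'$ all estimates used are correct. In that case they are values of one function $\tilde F$ as above, namely the one that equals $F$ at all other points. ❑

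**Proposition 3.4**

With probability at least $1-\delta$, algorithm **Latsubmod** returns a point $y\in P$ with

$$f(y)\le4\eta+\min_{z\in P}\ \max_{x\in P}f((1-\eta)z+\eta x).\tag{4}$$

The number of evaluations of $f$ is polynomial in $n$, $1/\eta$ and $\log(1/\delta)$. The time is polynomial in these quantities and in the number of inequalities of $P$.

Proof

Choose $\delta'$ so that step 1 fails with probability at most $\delta/2$. Let $\bar x$ minimize $\bar f$ on $P$, and let $t$ be a nearest point of $T$. Then $\lambda q(\bar x)\le\eta$ and $M|\bar x-t|^2\le Mn/K^2\le\eta$. Hence $\min_TF\le\bar f(\bar x)+2\eta$. By lemmas 3.1–3.3,

$$\bar f(x(\hat t))\le\Phi(x(\hat t),\hat t)\le\min_TF+4\tau n^2K^2+\tau\le\bar f(\bar x)+3\eta.$$

By Markov's inequality applied to $f-\min_Pf$, each point drawn in step 2 has value at most $\bar f(x(\hat t))+\eta$ with probability at least $\eta/2$. Thus step 2 finds such a point with probability at least $1-\delta/2$.

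Finally, for every $z\in P$ we have $\bar f(\bar x)\le\bar f(z)\le\max_{x\in P}f((1-\eta)z+\eta x)$. This proves (4). The bounds on the cost follow from the lemmas. ❑

**Corollary 3.4.1**

Assume that $f$ has Lipschitz constant $\Lambda$ on $X$ in the norm whose unit ball is $X-X$, and let $0<\varepsilon<\Lambda$. A point with $d\le\varepsilon$ can be found, with probability at least $1-\delta$, using a number of evaluations polynomial in $n$, $\Lambda/\varepsilon$ and $\log(1/\delta)$. The time is polynomial in these quantities, $m$ and $\log(1/v)$.

Proof

Round $X$ by corollary 2.6.1, and apply proposition 3.4 to $f/\Lambda$ with $\eta=\varepsilon/(5\Lambda)$. ❑

Any Lipschitz constant of $f$ in the maximum norm is a valid choice of $\Lambda$. On a thin sublattice the best value of $\Lambda$ can be smaller by an arbitrarily large factor. The next section depends on this independence from the shape.

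## 4. Minimizing a $\kappa$-convex submodular function

We now assume that $f$ is $\kappa$-convex on $X$, and we fix $\varepsilon\in(0,1)$. Let $g$ be the convex function of proposition 2.2. It is used only in the proofs. Set

$$\kappa_1=n^2\kappa^2,\qquad\sigma=\frac1{14n^2\kappa_1^2},\qquad L=\lceil\log_2(1/\varepsilon)\rceil,\qquad\eta=\frac{\sigma}{2L}.$$

Thus $g\le d\le\kappa_1g$.

The gradient of $f$, if it exists, need not tell us anything about the position of a global minimum point. We will obtain cutting planes in another way. The following subroutine receives a polyhedral sublattice $P\subset X$ satisfying (2) and a number $\Delta$ with $d\le\Delta$ on $P$. It returns a smaller sublattice on which this bound is halved. For $i<j$ put

$$\pi_{ij}(x)=\big(x_i,\ (x_i-x_j)/w_{ij}\big).$$

This linear map sends $B$ into $[-1,1]^2$.

Algorithm **Trim**$(P,\Delta)$

Step 0 : Set $s=\eta r/8$, $\nu=\kappa_1\sigma$, $\mu=\nu/s$ and $\beta=\nu/(\kappa_1+4+20\mu)$. Choose a grid $\Omega\subset[-1,1]^2$ of $O(s^{-2})$ points such that every point of the square is within $s$ of $\Omega$ in the 1-norm.

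Step 1 : For every $i<j$ and $\omega\in\Omega$, define

$$f_{ij\omega}(x)=f(x)+\mu\Delta\,|\pi_{ij}(x)-\omega|_1.$$

Apply **Latsubmod** on $P$ to $f_{ij\omega}/((1+4\mu)\Delta)$, with $\beta$ in place of its parameter $\eta$. Call the result $y^{ij\omega}$.

Step 2 : Let $W$ consist of those points $y^{ij\omega}$ whose value of $f$ exceeds the least such value by at most $3\nu\Delta$.

Step 3 : Set $C=(1-\eta)\operatorname{conv}W+\eta rB$, and return $H(C)$.

The term added to $f$ in step 1 is a function of $x_i$ plus a convex function of $x_i-x_j$. Hence $f_{ij\omega}$ is submodular. Its oscillation on $P$ is at most $(1+4\mu)\Delta$, so proposition 3.4 applies.

By lemma 2.4 (iii), the planar projections of $C$ are known polygons. Thus $H(C)$ is described by $O(n^2|W|)$ inequalities, computable in polynomial time. Also $C\subset P$, and hence $H(C)\subset P$.

The main algorithm is a shallow-cut ellipsoid method.

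Algorithm **Kappasubmod**

Step 0 : Compute an ellipsoid $E$ that contains $X$ and rounds it.

Step 1 : Pass to the normal coordinates of $E$. Set $P_0=X\cap B$ and $k=0$.

Step 2 : If an inequality $a^Tx\le b$ of $P_k$ is violated on $\frac1{4n}E$, replace $E$ by the ellipsoid given by proposition 2.6 for the vector $a$, and go to step 1.

Step 3 : If $k=L$, stop and return the center of $E$. Otherwise set $P_{k+1}=$ **Trim**$(P_k,2^{-k})$ and $k=k+1$, and go to step 2.

Whenever **Trim** is called, $E$ rounds $P_k$, so (2) holds.

**Lemma 4.1**

Assume that $P\subset X$ satisfies (2), that $d\le\Delta$ on $P$, and that the set $S=\{z\in P:g(z)\le\sigma\Delta\}$ is nonempty. If all calls of **Latsubmod** in **Trim**$(P,\Delta)$ succeed, then

(i) $(1-\eta)S\subset H(C)$;

(ii) $d\le\Delta/2$ on $H(C)$.

Proof

Fix $z\in S$ and $i<j$. Choose $\omega\in\Omega$ with $|\pi_{ij}(z)-\omega|_1\le s$, and write $y=y^{ij\omega}$. For $x\in P$, the point $x'=(1-\beta)z+\beta x$ satisfies

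$$d(x')\le\kappa_1g(x')\le\kappa_1(\sigma+\beta)\Delta,\qquad|\pi_{ij}(x')-\omega|_1\le s+4\beta.$$

Therefore (4) gives

$$d(y)+\mu\Delta|\pi_{ij}(y)-\omega|_1\le\big[4\beta(1+4\mu)+\kappa_1(\sigma+\beta)+\mu(s+4\beta)\big]\Delta=3\nu\Delta.\tag{5}$$

In particular $d(y)\le3\nu\Delta$. It follows that $y\in W$, and that $d\le6\nu\Delta$ on all of $W$.

(i) By (5), $|\pi_{ij}(y)-\omega|_1\le3s$. Hence $|\pi_{ij}(z-y)|_1\le4s=\eta r/2$. Since $w_{ij}\le2$, the components $i,j$ of $z-y$ form a point of $\eta rB_{ij}$. Now write

$$(1-\eta)z=(1-\eta)y+(1-\eta)(z-y).$$

By lemma 2.4 (iii), the projection of $(1-\eta)z$ on the components $i,j$ belongs to that of $C$. This holds for every pair $i<j$. Hence $(1-\eta)z$ satisfies every bimonotone inequality valid for $C$.

(ii) We have $g\le6\nu\Delta$ on $\operatorname{conv}W$ and $g\le\Delta$ on $rB$. Since $\eta\le\nu$, convexity gives $g\le7\nu\Delta$ on $C$. Thus $d\le7\kappa_1\nu\Delta$ on $C$. By proposition 2.3,

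$$d\le7n^2\kappa_1^2\sigma\Delta=\Delta/2\quad\text{on }H(C).$$ ❑

**Proposition 4.2**

Let $f$ be continuous, submodular and $\kappa$-convex on $X$, with oscillation at most 1. Given $\kappa$, $\varepsilon$ and $\delta$, algorithm **Kappasubmod** returns, with probability at least $1-\delta$, a point $x\in X$ with $f(x)\le f^*+\varepsilon$. The number of evaluations of $f$ is polynomial in $n$, $\kappa$, $\log(1/\varepsilon)$ and $\log(1/\delta)$. The time is polynomial in these quantities, $m$ and $\log(1/v)$.

Proof

Assume first that all calls of **Latsubmod** succeed. Let

$$Z=\{z\in X:g(z)\le\sigma2^{-L-1}\}.$$

We show that $Z\subset E$ throughout the algorithm. We also show that, in the current normal coordinates,

$$d\le2^{-k}\ \text{ on }P_k,\qquad(1-\eta)^kZ\subset P_k.\tag{6}$$

The inclusion $Z\subset E$ holds after step 0. Whenever it holds, (6) is true for $k=0$, because $E\subset B$.

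Suppose that (6) holds for some $k<L$ and that step 3 is reached. Then $0\in P_k$, so $g(0)\le2^{-k}$. For $z\in Z$, the point $(1-\eta)^kz$ is a convex combination of $z$ and $0$, with weight at most $L\eta=\sigma/2$ on $0$. Hence

$$g((1-\eta)^kz)\le\sigma2^{-L-1}+\sigma2^{-k-1}\le\sigma2^{-k}.$$

Lemma 4.1, with $\Delta=2^{-k}$, now gives (6) for $k+1$.

Suppose instead that step 2 finds a violated inequality, so that $b<\frac1{4n}\max_Ea^Tx$. By (6) and the bound $(1-\eta)^k\ge1/2$, every $z\in Z$ satisfies

$$a^Tz\le(1-\eta)^{-k}b\le\frac1{2n}\max_Ea^Tx.$$

Hence the new ellipsoid contains $Z$. This completes the induction.

If the algorithm stops, the center of $E$ lies in $P_L$. Its value is then at most $f^*+2^{-L}\le f^*+\varepsilon$.

It remains to count the iterations. Let $x^*$ be a global minimum point. Since $g(x^*)=0$ and $g\le1$, the set $Z$ contains $x^*+\sigma2^{-L-1}(X-x^*)$. Moreover $X$ contains a copy of the initial ellipsoid scaled by $1/(4n)$. By proposition 2.6, the ellipsoid is therefore replaced at most

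$$20n^2\ln(8n2^L/\sigma)$$

times. Between two replacements there are at most $L$ calls of **Trim**, and each makes $O(n^2s^{-2})$ calls of **Latsubmod**.

The numbers $1/s$, $\mu$ and $1/\beta$ are polynomial in $n$, $\kappa$ and $L$. The set $P_0$ has $m+O(n^2)$ inequalities. Each later $P_k$ has $O(n^4s^{-2})$ inequalities, independently of its predecessors.

Finally, give each call of **Latsubmod** a failure probability equal to $\delta$ divided by the above bound on the number of calls. Stop the algorithm if that bound is exceeded. The result follows from proposition 3.4 and corollary 2.6.1. ❑

It was observed in [13] that submodular functions which are concave in each variable can also be minimized efficiently on a rectangle. This case can be combined with ours.

**Corollary 4.2.1**

Let $\phi(x,y)$ be continuous and submodular on $X\times[0,1]^\ell$, with $\ell\ge1$ and oscillation at most 1. Assume that $\phi$ is concave in each $y_i$, and that $\phi(\cdot,y)$ is $\kappa$-convex for every $y\in\{0,1\}^\ell$. Then $\phi$ can be minimized with error $\varepsilon$, with probability at least $1-\delta$, in time polynomial in $n$, $\ell$, $m$, $\kappa$, $\log(1/v)$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.

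Proof

The minimum is attained at some $y\in\{0,1\}^\ell$. The function $\min_x\phi(x,y)$ is submodular in $y$, as in lemma 3.1. Proposition 4.2 gives its values with error $\tau=\varepsilon/(5\ell^2)$, together with corresponding points $x$. Apply lemma 3.3 with $K=1$. ❑

We finally show that both assumptions of proposition 4.2 are needed. Part (i) is a simple instance of the phenomenon studied in [12].

**Proposition 4.3**

Consider a randomized algorithm that makes at most $J$ evaluations. Suppose that, for every function in a class of Lipschitz functions on a cube with oscillation at most 1, it finds a point with error less than $1/2$ with probability at least $2/3$.

(i) If the class consists of all such 2-convex functions of $n$ variables, then $J+1\ge\frac13\exp(n/18)$.

(ii) If it consists of all such $\kappa$-convex submodular functions, then $J+1\ge\kappa/3$.

Proof

(i) For $z\in\{-1,1\}^n$ and $x\in[-1,1]^n$, let $t(x)=1-z^Tx/n$. Define

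$$f_z=\begin{cases}3t/4&\text{if }t\le2/3,\\ 1/2&\text{if }2/3\le t\le4/3,\\ 3t/8&\text{if }t\ge4/3.\end{cases}$$

Then $3t/8\le f_z\le3t/4$. Since $t$ is affine and nonnegative, with $t(z)=0$, the function $f_z$ is 2-convex and has minimum 0.

Choose $z$ uniformly at random. For fixed $x$, Hoeffding's inequality shows that $f_z(x)\ne1/2$ with probability at most $2\exp(-n/18)$. Consider the $J$ queries and the output that the algorithm produces when every answer is $1/2$. These points do not depend on $z$. The algorithm can succeed only if $f_z\ne1/2$ at one of them. Hence $2(J+1)\exp(-n/18)\ge2/3$.

(ii) On $[0,1]^n$ let $f_z(x)=\min\{1,\kappa|x_1-z|\}$, with $z$ uniform on $[0,1]$. This function is submodular, and it lies between $|x_1-z|$ and $\kappa|x_1-z|$. At any fixed point it differs from 1 with probability at most $2/\kappa$. The same argument gives $2(J+1)/\kappa\ge2/3$. ❑

## 5. Final remarks

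Propositions 4.2 and 4.3 give a precise form to the view expressed in [13]. Submodularity alone does not make accurate minimization tractable, and neither does convexity within a factor 2. The two together do, and the factor may even grow polynomially with the dimension. The reason is proposition 2.5: after smoothing, a submodular function on a sublattice is nearly convex along all the thin directions of the sublattice.

We have made no attempt to optimize the polynomials, whose degrees are large. Randomization enters only through the smoothed function $\bar f$. We do not know whether a deterministic algorithm with polynomial bounds exists.

Two further questions remain open. Our proof uses definition 2.1 on arbitrary segments, and it would be interesting to know whether segments issuing from a global minimum point suffice. Also, our solutions are approximate, whereas the reduction of [13] to unconstrained minimization is exact. We do not know whether polynomially many unconstrained minimizations suffice to minimize exactly every strictly convex submodular function on a polyhedral sublattice.
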